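\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathsf G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\title{Adversarial satisfiability: balanced negations are optimal on even-degree regular instances in a second moment range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adversarial $K$-satisfiability the hypergraph of clauses is random, and an adversary who sees it chooses the negations. Castellana and Zdeborov\'a predicted that on regular instances of even degree the least entropy of solutions the adversary can reach is the Bethe entropy of a balanced formula, although simulations suggest otherwise. We prove this for 3-SAT of degree $2,4,6,8$, for an explicit range of even degrees for every $K\ge3$, and, for large $K$, for all even degrees up to clause density $\alpha_*-1-o_K(1)$. Here $\alpha_*=2^K\ln2-\frac{K+1}2\ln2+o_K(1)$ is the density at which the Bethe entropy vanishes. For Poisson degrees and large $K$, we show that with high probability every choice of negations is satisfiable below $\alpha_*-1-o_K(1)$, while balancing gives an unsatisfiable formula above $\alpha_*+o_K(1)$. Both results rest on a lower tail estimate. Under a second moment condition and a stability condition, it is superexponentially unlikely that a formula is locally sparse and yet has exponentially too few solutions.
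\end{abstract}

\section{Introduction}

Some optimization problems are played in two moves. One player fixes part of the instance, and a second player then solves it as well as possible. In adversarial $K$-satisfiability (AdSAT), studied by Castellana and Zdeborov\'a \cite{CZ}, chance decides which of $N$ Boolean variables appear in each of $M=\alpha N$ clauses of length $K$. An adversary inspects this hypergraph and chooses the negations $\J$. Let $\mathcal N(\J)$ be the number of satisfying assignments, and let $s(\J)=N^{-1}\ln\mathcal N(\J)$. How small can the adversary make $s$, and at which density can he make $\mathcal N$ vanish?

The cavity computation of \cite{CZ} gives a simple answer. The adversary should \emph{balance} the formula, negating each variable in half of its occurrences up to rounding. On $L$-regular instances with $L$ even, nothing is predicted to do better as $N\to\infty$. With Poisson degrees, the adversarial threshold is predicted to lie very near that of balanced formulas.

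Simulations point the other way. Those in \cite{CZ} found unsatisfiable negations for a large fraction of 8-regular instances of 3-SAT, well inside the predicted satisfiable phase. Bardoscia, Nagaj and Scardicchio \cite{BNS} found thresholds below density 2 on small instances of both ensembles, decreasing with $N$. They suggested that long-range correlations among the negations might beat balancing.

Much is known when the negations do not depend on the hypergraph. The second moment method applies to random signs \cite{AP} and to balanced regular formulas \cite{RARS,CW}. The threshold for random signs has been determined \cite{CP,AV}, and polarising the signs of each clause does not change it \cite{V}. These results do not withstand a union bound over $2^{KM}$ choices. The local lemma does cover all negations, but it stops at degrees of order $2^K/K$ \cite{GST}, that is, at densities of order $2^K/K^2$.

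To state our results, let $K\ge3$ and let $t$ be the root in $(0,1)$ of $(1+t)^K=2^Kt$. Put
\[
\kappa=\frac K2\ln(1-t^2)-\ln(1-t),\qquad s_B=\ln2-\alpha\kappa,\qquad
v_K=\sum_{k=2}^K\binom Kk\Big(\frac{t-t^k}{1-t}\Big)^2 .
\]
The number $s_B$ is the Bethe entropy of a balanced formula of even degree. For large $K$ we have $v_K\sim2^{-K}$ and $\kappa=2^{-K}+\frac{K+1}24^{-K}+O(K^28^{-K})$. Hence $s_B$ vanishes at
\[
\alpha_*=\frac{\ln2}\kappa=2^K\ln2-\frac{K+1}2\ln2+o_K(1).
\]

\begin{theorem}\label{thm:reg}
Consider random $L$-regular instances, so that $\alpha=L/K$. Assume one of the following:
\begin{itemize}
\item[(a)] $K=3$ and $L\le8$;
\item[(b)] $K\ge3$ and $\alpha<1/(2v_K)$;
\item[(c)] $\alpha\le\alpha_*-1-\varepsilon$, where $\varepsilon>0$ and $K\ge K_0(\varepsilon)$.
\end{itemize}
Then $s_B>0$, and with high probability $s(\J)\ge s_B-o(1)$ for all $\J$ simultaneously. If $L$ is even, then $\min_\J s(\J)\to s_B$ in probability, and a balanced choice made without looking at the hypergraph attains this limit.
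\end{theorem}

\begin{theorem}\label{thm:poi}
Let $\varepsilon>0$ and $K\ge K_0(\varepsilon)$, and consider instances with Poisson degrees. If $\alpha\le\alpha_*-1-\varepsilon$, then with high probability every choice of negations is satisfiable. If $\alpha\ge\alpha_*+\varepsilon$, then with high probability a random balanced choice is unsatisfiable.
\end{theorem}

With random signs the threshold is $2^K\ln2-(1+\ln2)/2+o_K(1)$ \cite{CP}. So the adversary lowers it by $\frac K2\ln2+O(1)$, and balancing achieves all but at most $1+o_K(1)$ of this gain. Theorem~\ref{thm:poi} also separates AdSAT from random quantum $K$-SAT, whose threshold is below $0.574\cdot2^K$ \cite{BMR}, as \cite{CZ} expected.

The paper proceeds as follows. Section~\ref{sec:dev} reduces AdSAT to a lower tail estimate. Section~\ref{sec:bethe} studies the Bethe functional near the uniform point. Section~\ref{sec:tail} proves the estimate for assignments that may violate a few clauses, and Section~\ref{sec:hard} removes the violations. Section~\ref{sec:res} treats first regular and then Poisson instances. Section~\ref{sec:concl} discusses what remains open.

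\section{AdSAT as a lower tail problem}\label{sec:dev}

A \emph{shape} specifies $N$ variables, $M$ clauses with $K$ slots each, and $KM$ occurrences. Each occurrence belongs to a variable and carries a sign, so it is a literal. The \emph{degree} of a variable is its number of occurrences. A bijection $\pi$ from slots to occurrences produces a formula $F$, and $\Prob$ denotes the uniform law of $\pi$.

In the regular ensemble all degrees equal $L$. In the Poisson ensemble each slot picks an independent uniform variable, so that $\pi$ is again uniform given the degrees. Forbidding repeated variables in a clause conditions on an event of probability bounded away from zero, and changes neither theorem.

Given the degrees, the adversary chooses among $2^{KM}$ shapes. We say that a statement holds \emph{overwhelmingly} if, for every $C$, it fails with probability at most $e^{-CN}$ for large $N$, uniformly over the shapes considered. Such statements survive a union bound over $e^{O(N)}$ cases.

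Small dense subformulas are only polynomially unlikely and must be excluded. Fix numbers $\delta_k>0$ and a sequence $k_N\to\infty$. Call $F$ \emph{sparse} if:
\begin{itemize}
\item[(S1)] for $k\le k_N$, any $s\le\delta_kN$ clauses contain at least $(K-1-1/k)s$ distinct variables;
\item[(S2)] at most $N/k_N$ clauses lie on cycles of the factor graph with at most $k_N$ clauses.
\end{itemize}
Both ensembles are sparse with high probability if $k_N$ grows slowly. Indeed, the expected number of sets of $s$ clauses violating (S1) is at most $[e^KK\alpha(Ks/N)^{1/k}]^s$, which permits $\delta_k=K^{-1}(2e^KK\alpha)^{-k}$. The expected number of cycles of any given length is bounded.

We write true and false as $\pm1$ and use the clause weights of Achlioptas and Peres \cite{AP},
\[
w(y)=\frac{\prod_j(1-ty_j)-t\prod_j(1-y_j)}{1-t},\qquad y\in\{\pm1\}^K .
\]
The Fourier coefficients of $w$ are $\hat w_S=(-1)^{|S|}(t^{|S|}-t)/(1-t)$. Thus $\mu=2^{-K}w$ is a probability law with unbiased coordinates and pair correlations $-t$. Moreover $w(-\one)=0$, and
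\begin{equation}\label{eq:logw}
\ln w(y)=\kappa-\lambda\sum_jy_j\quad\text{for }y\ne-\one,\qquad \lambda=\operatorname{artanh}t .
\end{equation}

Let $H$ denote entropy and $D$ relative entropy. Let $Q_q$ be the law of two unbiased signs with correlation $q$, and put
\[
I(q)=D(Q_q\|Q_0)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)} .
\]
This is also the relative entropy of a single sign of mean $q$ with respect to a fair sign. It satisfies $q^2/2\le I(q)\le q^2\ln2$. For $q\in[-1,1]^K$ define
\begin{equation}\label{eq:Psi}
\Psi(q)=\max_P\Big\{\E_P\ln[w(y)w(y')]-D\Big(P\,\Big\|\bigotimes_jQ_{q_j}\Big)\Big\},
\end{equation}
where $P$ ranges over the laws of $(y,y')$ with $(y_j,y'_j)\sim Q_{q_j}$ for all $j$.

Fix $c>0$ and a continuous convex function $\psi\ge\max(\Psi,0)$. We say that $F$ satisfies the \emph{pair condition with slack $x$} if
\begin{equation}\label{eq:pair}
\sum_a\psi(q_{\partial a})\le(1-c)\sum_iI(q_i)+xN\qquad\text{for all }q\in[-1,1]^N .
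\end{equation}
Here $q_{\partial a}$ lists the entries at the variables of clause $a$. If no slack is mentioned, then $x=0$. This is a second moment condition in which the overlap may vary from one variable to another. Like sparsity, it does not involve the signs, and it survives the deletion of clauses.

\begin{theorem}\label{thm:tail}
Fix $K\ge3$ and $L\ge2$ with $(L-1)(K-1)t^2<1$. Fix the sparsity parameters, $\psi$, $c$ and $\varepsilon>0$. For shapes with degrees at most $L$ and $M\ge N/K$, the following holds overwhelmingly. If $F$ is sparse and satisfies the pair condition, then $F$ has at least $\exp(N\ln2-M\kappa-\varepsilon N)$ solutions.
\end{theorem}

The first hypothesis is the Kesten--Stigum stability condition for the uniform fixed point of belief propagation. We first prove an approximate version of the theorem, in which this condition takes a more flexible form. Fix $\Gamma\ge1$ and $\chi<1$. Say that $F$ has \emph{slow growth} if, for every $\ell$, each variable is the start of at most $\Gamma(\chi/t^2)^\ell$ simple paths that pass through $\ell$ clauses and end at a variable.

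\begin{proposition}\label{prop:soft}
Fix $K\ge3$, $L$, $\Gamma$, $\chi$, $\psi$, $c$ and the sparsity parameters. There is $x>0$ such that, for every $\varepsilon>0$, the following holds overwhelmingly for shapes with degrees at most $L$. If $F$ is sparse, has slow growth and satisfies the pair condition with slack $x$, then at least $\exp(N\ln2-M\kappa-\varepsilon N)$ assignments violate at most $\varepsilon N$ clauses.
\end{proposition}

It matters in Section~\ref{sec:hard} that $x$ does not depend on $\varepsilon$.

\section{The Bethe functional near the uniform point}\label{sec:bethe}

In this section and the next, degrees are at most $L$. For $\zeta\in(0,1)$ put $w_\zeta=(1-\zeta)w+\zeta$ and $\mu_\zeta=2^{-K}w_\zeta$. For $m\in[-1,1]^N$, let $m_a\in[-1,1]^K$ list the entries of $m$ in clause $a$, multiplied by the signs. For a set $A$ of clauses, put
\[
W_A(\sigma)=\prod_{a\in A}w_\zeta(\sigma_a).
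\]
A law $\rho$ on $\{\pm1\}^N$ has a mean $m(\rho)$ and a \emph{deficit}
\[
\Delta_A(\rho)=\ln2-\frac1N\big(H(\rho)+\E_\rho\ln W_A\big).
\]
The Bethe approximation to $N\Delta_A$ is
\[
\B_A(m)=\sum_iI(m_i)-\sum_{a\in A}b(m_a),\qquad
b(y)=\sum_jI(y_j)-\min_{P\text{ of mean }y}D(P\|\mu_\zeta).
\]
We have $b(y)\le|y|^2$, where $|\cdot|$ is the Euclidean norm. The covariance of $\mu_\zeta$ is nondegenerate even at $\zeta=0$. So near the origin $b$ is a quadratic form plus $O(|y|^3)$, uniformly in $\zeta$. Let $\G_A$ be the Hessian of $\B_A$ at $0$. It has bounded norm, and it couples only variables that share a clause.

\begin{lemma}\label{lem:forest}
There is $c_1\in(0,1)$, depending only on $K,\Gamma,\chi$, with the following property. If $F$ has slow growth and $A$ is a forest, then $\B_A(m)\ge c_1|m|^2$ for all $m$. In particular $\G_A\succeq2c_1$.
\end{lemma}

\begin{proof}
Root each tree and sample the law $\rho_0=2^{-N}W_A$ outwards, one clause at a time. Given the past, each new variable has mean $\pm(1-\zeta)t$ times its parent. Thus $\sigma=\mathsf T\sigma+\xi$, where the entries of $\xi$ are martingale differences revealed in blocks of size less than $K$.

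Each row of $\mathsf T^\ell$ has at most one nonzero entry, so slow growth gives $\|\mathsf T^\ell\|^2\le\Gamma\chi^\ell$. For $h\in\mathbb R^N$ we have $h\cdot\sigma=g\cdot\xi$ with $|g|^2\le\Gamma(1-\sqrt\chi)^{-2}|h|^2$. Hoeffding's lemma, applied block by block, gives $\ln\E_{\rho_0}e^{h\cdot\sigma}\le K|g|^2/2$. By duality, $D(\rho\|\rho_0)\ge c_1|m(\rho)|^2$ for every $\rho$, where $c_1=(1-\sqrt\chi)^2/(2K\Gamma)$.

Finally, take for $\rho$ the Markov field on the forest whose clause marginals are the minimizers in $b(m_a)$. It has mean $m$, and $D(\rho\|\rho_0)=\B_A(m)$.
\end{proof}

With cycles, and for some signs, $\G_A$ may have negative eigenvalues. The next lemma shows that few directions are responsible. Let $\Pi_A$ be the spectral projection of $\G_A$ onto $(-\infty,c_1]$.

\begin{lemma}\label{lem:local}
There are constants $\gamma,\tau_0,c_2,C>0$, independent of $\zeta$, with the following property. Let $F$ be sparse with slow growth, and let $A_0\subseteq A$ with $|A\setminus A_0|\le\tau_0N$. Then $\Pi_{A_0}$ has rank $o(N)$, and
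\[
\B_A(m)\ge c_2|m|^2-C|\Pi_{A_0}m|^2-o(N)\qquad\text{whenever }|m|^2\le\gamma N .
\]
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{A_0}$, and let $C_*$ bound the norms of all the Hessians. For small $\xi>0$, choose a polynomial $p$ with $p\ge1$ on $[-C_*,c_1]$ and $|p|\le\xi$ on $[2c_1,C_*]$. Choose an integer $R\ge\max(\deg p,1/\xi)$. Two variables are at distance one if they share a clause of $A$. Constants called $C$ do not depend on $\xi$, while $C_R$ may depend on it.

By (S2), all but $o(N)$ variables have an acyclic $(R+1)$-neighbourhood. For these, Lemma~\ref{lem:forest} gives $|p(\G_{A_0})e_i|\le\xi$. Hence $\operatorname{rank}\Pi\le\xi^2N+o(N)$. As $\xi$ is arbitrary, the rank is $o(N)$.

\emph{Splitting $m$.} Let $T$ index the $\lceil\eta N\rceil$ largest entries of $m$ in absolute value, with $\eta$ chosen below. Put $\gamma=\eta\xi^2$ and $\tau_0=\eta\xi$. Outside $T$ we have $m_i^2\le|m|^2/(\eta N)\le\xi^2$. As in the IMS localization formula \cite{Simon}, set
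\[
\vartheta_i=\frac\pi2\min\Big\{1,\frac{(\operatorname{dist}(i,T)-1)_+}R\Big\},\qquad
u_i=m_i\cos\vartheta_i,\qquad z_i=m_i\sin\vartheta_i .
\]
On clauses meeting $T$ we have $u=m$ and $z=0$. On the other clauses the quadratic approximation applies, and $u_iu_{i'}+z_iz_{i'}=m_im_{i'}\cos(\vartheta_i-\vartheta_{i'})$. Therefore
\begin{equation}\label{eq:ims}
\B_A(m)\ge\B_A(u)+\tfrac12z^\top\G_Az-C\xi|m|^2 .
\end{equation}

\emph{Extracting a forest.} Let $S$ be the set of clauses of $A$ within distance $2R$ of $T$, so that $|S|\le C_R\eta N$. Give each of them a weight, namely the sum of $m_i^2$ over the variables within distance $R$ of it. The weights are bounded and sum to at most $C_R|m|^2$. Scan $S$ in order of decreasing weight, rejecting a clause if it would close a cycle. Let $A'$ be the accepted forest.

Fix $k$, and take $\eta$ so small that $|S|\le\delta_kN$. Among the first $s$ clauses, the number rejected is at most their cyclomatic number, which is at most $2s/k+o(N)$. Indeed, by (S1) the components containing a cycle have at most $s/k$ more edges than vertices in total. By (S2) there are at most $s/k+o(N)$ such components. Summation by parts shows that the rejected weight is at most $C_R|m|^2/k+o(N)$.

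For large $k$, Lemma~\ref{lem:forest} and the bound $b(y)\le|y|^2$ now give
\begin{equation}\label{eq:u}
\B_A(u)\ge c_1|u|^2-\xi|m|^2-o(N).
\end{equation}
The vector $m-z$ is supported within distance $R$ of $T$. Expanding the polynomial, we see that $p(\G_{A_0})(m-z)$ differs from $p(\G_{A_0\cap A'})(m-z)$ by a vector whose squared norm is at most $C_R$ times the rejected weight. Since $A_0\cap A'$ is a forest, for large $k$ we get
\[
|\Pi(m-z)|\le|p(\G_{A_0})(m-z)|\le2\xi|m|+o(\sqrt N).
\]

\emph{The small entries.} All $z_i^2$ are at most $|m|^2/(\eta N)$. So replacing $\G_A$ by $\G_{A_0}$ changes $z^\top\G_Az$ by at most $C\xi|m|^2$. Hence
\[
z^\top\G_Az\ge c_1|z|^2-C|\Pi z|^2-C\xi|m|^2\ge c_1|z|^2-C|\Pi m|^2-C\xi|m|^2-o(N).
\]
Combine this with \eqref{eq:ims}, \eqref{eq:u} and $|u|^2+|z|^2=|m|^2$, and take $\xi$ small.
\end{proof}

To compare $\Delta_A$ with $\B_A$ we decompose a law into nearly independent pieces. Let $X_\rho(i_1,\dots,i_K)$ be the total variation distance between the law of $(\sigma_{i_1},\dots,\sigma_{i_K})$ under $\rho$ and the product of its marginals.

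We use the pinning lemma \cite{Mon,RT,CKPZ} in the following form. Every $\rho$ can be conditioned on the values of at most $\sqrt N$ suitably chosen variables so that the resulting \emph{states} $\rho_\beta$, of probabilities $p_\beta$, satisfy
\begin{equation}\label{eq:pin}
\sum_\beta p_\beta\,N^{-K}\sum_{i_1,\dots,i_K}X_{\rho_\beta}(i_1,\dots,i_K)=o(1),
\end{equation}
uniformly in $\rho$. Note that any partition into $e^{o(N)}$ cells, and this one in particular, satisfies
\begin{equation}\label{eq:cells}
\sum_\beta p_\beta\Delta_A(\rho_\beta)=\Delta_A(\rho)+o(1).
\end{equation}

The next lemma is an entropy inequality of the kind introduced by Backhausz and Szegedy \cite{BS}, applied to many replicas.

\begin{lemma}\label{lem:upper}
Fix $\zeta$, $C_0$ and a sequence $\xi_N\to0$. Let $\nu\le e^{C_0N}\Prob$ be a law of $\pi$. With $\nu$-probability $1-o(1)$, every $A$ and every $\rho$ with $\sum_{i,i'}|\operatorname{Cov}_\rho(\sigma_i,\sigma_{i'})|\le\xi_NN^2$ satisfy
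\[
N\Delta_A(\rho)\ge\B_A(m(\rho))-o(N).
\]
\end{lemma}

\begin{proof}
Fix $r$. An $r$-tuple of assignments has an empirical law $\hat V$ of values over the variables. It also has empirical laws $\hat C$ and $\hat E$ of literal values over the clauses and over the slots of $A$. The law $\hat E$ is determined by $\hat C$. Put
\[
\Phi=NH(\hat V)+|A|H(\hat C)-K|A|H(\hat E).
\]
Given $\hat V$ and $\hat C$, there are at most $e^{NH(\hat V)}$ tuples and at most $e^{|A|H(\hat C)}$ arrays of values for the slots. Condition on the set of occurrences used by $A$. A given tuple then produces a given array with $\Prob$-probability at most $N^{O(1)}e^{-K|A|H(\hat E)}$.

Apply Markov's inequality and a union bound over $A,\hat V,\hat C$. With $\nu$-probability $1-o(1)$, the number of tuples with any given empirical laws is at most $e^{\Phi+C_1N}$, where $C_1$ does not depend on $r$. For $r$ independent samples from $\rho$, it follows that
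\[
rH(\rho)\le\E\Phi+C_1N+O(\ln N).
\]

The mean of $\hat V$ is the average of the laws $\rho_i^{\otimes r}$. A sample from this mixture carries information about $i$ only through its histogram. By concavity, $N\E H(\hat V)\le r\sum_iH(\rho_i)+O(N\ln r)$. The same argument applies to $\hat C$.

The covariance hypothesis makes $|A|\hat E$ concentrate within $o(N)$ of its mean. The entropy of a mixture is at least the average entropy. So $K|A|\,\E H(\hat E)\ge r\sum_{a\in A}\sum_{i\in\partial a}H(\rho_i)-o(N)$. Divide by $r$, and let $r\to\infty$ slowly. This gives
\[
H(\rho)\le\sum_iH(\rho_i)+\sum_{a\in A}\Big(H(\rho_{\partial a})-\sum_{i\in\partial a}H(\rho_i)\Big)+o(N).
\]
Adding $\E_\rho\ln W_A$ to both sides proves the claim.
\end{proof}

\section{Computation of the lower tail}\label{sec:tail}

We prove Proposition~\ref{prop:soft} with $x=c\gamma^2/20$. Suppose that it fails for some $\varepsilon$. Let $\mathcal A$ be the event that $F$ meets the three hypotheses but not the conclusion. Along a sequence of shapes we then have $\Prob(\mathcal A)\ge e^{-C'N}$ for some $C'$.

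We choose $\zeta$ small, and then $\tau\le\tau_0$ small, as required below. Split the clauses into \emph{batches} of size $\lfloor\tau N\rfloor$, the last one possibly smaller.

\paragraph{Step 1: absorbing the structure of $\mathcal A$.}
Conditioning on $\mathcal A$ may plant structure in the formula. We first find a reference measure that already contains this structure.

A \emph{frame} consists of a partition of the clauses into groups, together with a label $(g,j)$ on each occurrence. Here $g$ is a group and $j\le K$, and each label $(g,j)$ is used $|g|$ times. We identify a frame with the set of bijections that put each occurrence labelled $(g,j)$ in the $j$th slot of a clause of $g$.

The frames whose groups are the batches partition the set of all bijections. So one of them, $\theta$, has $\Prob(\mathcal A\mid\theta)\ge\Prob(\mathcal A)$. Suppose that $\theta$ contains a frame $\theta'$ that splits each group into at most $4^K$ groups and has $\Prob(\mathcal A\mid\theta')>e^{xN}\Prob(\mathcal A\mid\theta)$. Then replace $\theta$ by $\theta'$, and repeat. This stops within $C'/x$ steps, so the final frame $\theta$ has a bounded number of groups. Put
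\[
\nu=\Prob(\,\cdot\mid\mathcal A\cap\theta).
\]
Then $\nu\le e^{C_0N}\Prob$ for some constant $C_0$.

Fix two assignments $\sigma,\sigma'$. Splitting each group according to the patterns $(\sigma_a,\sigma'_a)$ partitions $\theta$ into frames of the above kind. On each of them $W_A(\sigma)W_A(\sigma')$ is constant. By the stopping rule,
\begin{equation}\label{eq:sat}
\E_\nu[W_A(\sigma)W_A(\sigma')]\le e^{xN}\,\E[W_A(\sigma)W_A(\sigma')\mid\theta].
\end{equation}

\paragraph{Step 2: two replicas.}
The \emph{type} of a variable is the list of labels and signs of its occurrences. There are boundedly many types. Let $\Sigma$ be the set of assignments whose sum over each type is $0$ or $\pm1$. Then $|\Sigma|=2^{N-o(N)}$.

For $\sigma,\sigma'\in\Sigma$, let $q_i$ be their overlap on the type of $i$. Let $q_{g,j}$ be the average of $q_i$ over the occurrences labelled $(g,j)$. On these occurrences, the pair of literal values has empirical law $Q_{q_{g,j}}+O(1/|g|)$.

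Given $\theta$, the $K$ positions of a group receive independent uniform arrangements. By the method of types, the contribution of $g$ to the right side of \eqref{eq:sat} is, up to a polynomial factor, the exponential of
\[
|g|\max_P\Big\{\E_P\ln[w_\zeta(y)w_\zeta(y')]+H(P)-\sum_jH(P_j)\Big\},
\]
where the marginals $P_j$ are these empirical laws. The expression in braces is upper semicontinuous in $(P,\zeta)$, including at $\zeta=0$. By compactness and \eqref{eq:Psi}, the contribution is at most $\exp(|g|\psi(q_{g,\cdot})+x|g|/L+o(N))$ when $\zeta$ is small.

For any $\pi\in\mathcal A\cap\theta$, the vector $q_{g,\cdot}$ is the average of $q_{\partial a}$ over $a\in g$. Convexity of $\psi$ and \eqref{eq:pair} therefore give
\[
\sum_g|g|\psi(q_{g,\cdot})\le(1-c)\sum_iI(q_i)+xN .
\]
At most $4^N\exp(-\sum_iI(q_i)+o(N))$ pairs have given overlaps, and $\sum_iI(q_i)\ge(\sigma\cdot\sigma')^2/(2N)$. Recall that $\psi\ge0$. Summing over the overlaps and using Markov's inequality, we find that with $\nu$-probability $1-o(1)$,
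\begin{equation}\label{eq:two}
\sum_{\sigma,\sigma'\in\Sigma}W_A(\sigma)W_A(\sigma')\,e^{c(\sigma\cdot\sigma')^2/(2N)}\le4^Ne^{5xN}.
\end{equation}
This holds with $4x$ in place of $5x$ for all unions $A$ of batches. For small $\tau$, it therefore holds as stated for all $A$ within $(L+3)\tau N$ clauses of such a union.

Let $\rho$ be a law on $\Sigma$ with mean $m$. Apply the Gibbs variational inequality to $\rho\otimes\rho$ in \eqref{eq:two}, and use $\E\,\sigma\cdot\sigma'=|m|^2$. We get $\frac c2(|m|^2/N)^2\le2\Delta_A(\rho)+5x$. Hence
\begin{equation}\label{eq:small}
\Delta_A(\rho)\le x\quad\Longrightarrow\quad|m(\rho)|^2\le\gamma N .
\end{equation}

\paragraph{Step 3: magnetization costs entropy.}
We reveal the clauses batch by batch, each batch in a random order independent of $\pi$. The last $\lceil\tau^2N\rceil$ clauses of each batch are never revealed. Every set of revealed clauses is then among the sets covered by \eqref{eq:two}.

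Let $A_0$ be the revealed set at the start of a batch. For a deterministic sequence $\varepsilon_N\to0$, put
\[
\Sigma_0=\{\sigma\in\Sigma:\ |\Pi_{A_0}\sigma|^2\le\varepsilon_NN\}.
\]
With $\nu$-probability $1-o(1)$, every revealed set $A$ during this batch and every law $\rho$ on $\Sigma_0$ satisfy
\begin{equation}\label{eq:key}
|m(\rho)|^2/N\le C\Delta_A(\rho)+o(1).
\end{equation}
To see this, first let $\rho$ satisfy the covariance hypothesis of Lemma~\ref{lem:upper}. If $\Delta_A(\rho)>x$, then \eqref{eq:key} is trivial with $C\ge1/x$. Otherwise it follows from \eqref{eq:small} and Lemmas~\ref{lem:local} and~\ref{lem:upper}, since $|\Pi_{A_0}m(\rho)|^2\le\varepsilon_NN$.

A general $\rho$ splits into states. By \eqref{eq:pin}, those that fail the covariance hypothesis have total probability $o(1)$, for a suitable $\xi_N$. All deficits are bounded for fixed $\zeta$. Now use \eqref{eq:cells} and the convexity of $|m|^2$.

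\paragraph{Step 4: adding the clauses.}
The inequality \eqref{eq:key} is linear in the deficit, so it can drive a Gronwall argument. A two-replica bound is used in a similar way in Talagrand's proof of the Parisi formula \cite{Tal}.

We show by induction on the batches that, for a suitable $\varepsilon_N$,
\begin{equation}\label{eq:ind}
\sum_{\sigma\in\Sigma_0}W_{A_0}(\sigma)\ge2^Ne^{-o(N)}\qquad\text{with $\nu$-probability }1-o(1).
\end{equation}
For the first batch, $A_0$ is empty and $\Pi_{A_0}=0$, so this is clear.

Assume \eqref{eq:ind}. On the unlikely event that $\Sigma_0$ is empty, use $\Sigma$ in its place. After $h$ steps of the batch, let $A$ be the revealed set, and let $\rho$ be the law proportional to $W_A$ on $\Sigma_0$. Its deficit is
\[
\Delta_h=\ln2-N^{-1}\ln\sum_{\Sigma_0}W_A .
\]
Split $\rho$ into states $\rho_\beta$ with means $m_\beta$, using only the revealed clauses. Let $a$ be the next clause, and put $X_h=\sum_\beta p_\beta X_{\rho_\beta}(\partial a)$. The function $w_\zeta$ has mean one, has no linear Fourier terms, and is at least $\zeta$. So Jensen's inequality gives
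\[
N(\Delta_{h+1}-\Delta_h)=-\ln\E_\rho w_\zeta(\sigma_a)\le C\sum_\beta p_\beta\sum_{i\in\partial a}m_{\beta,i}^2+CX_h .
\]
From here on, $C$ may depend on $\zeta$ and $\tau$.

Given $\pi$ and the past, $a$ is uniform among at least $\tau^2N$ clauses, and degrees are bounded. So the first term has conditional mean at most $C\sum_\beta p_\beta|m_\beta|^2/N$. By \eqref{eq:key} and \eqref{eq:cells}, its expectation is at most $C\E\Delta_h+o(1)$.

For the second term, fix the order of the clauses. Under $\Prob$, given the past, the variables of $a$ have a bounded density with respect to independent uniform variables. So $X_h$ has conditional mean $o(1)$ under $\Prob$, by \eqref{eq:pin}. Let $d_h$ be the relative entropy between the conditional laws of the content of $a$ under $\nu$ and under $\Prob$. By the chain rule, $\sum_h\E_\nu d_h\le C_0N$. For any fixed $\Lambda>0$, the entropy inequality gives
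\[
\E_\nu X_h\le\frac{\E_\nu d_h+e^\Lambda o(1)}\Lambda .
\]
Since $\Lambda$ is arbitrary, $\sum_h\E_\nu X_h=o(N)$.

Gronwall's lemma now gives $\E\Delta_h\le o(1)$ throughout the batch. By \eqref{eq:key}, $\Delta_h\ge-o(1)$ with probability $1-o(1)$. So $\Delta_h\to0$ in probability at the end of the batch.

It remains to impose the next projection constraint. Let $A$ and $\rho$ refer to the end of the batch. Since $\Pi_A$ has rank $o(N)$, we can partition $\Sigma_0$ into $e^{o(N)}$ cells on each of which $\Pi_A\sigma$ varies by $o(\sqrt N)$. By \eqref{eq:cells} and \eqref{eq:key}, the means of $\rho$ on the cells have average squared norm $o(N)$. Hence $\E_\rho|\Pi_A\sigma|^2=o(N)$. For a new sequence $\varepsilon_N\to0$, with probability $1-o(1)$ at least half of the mass of $\rho$ satisfies $|\Pi_A\sigma|^2\le\varepsilon_NN$. This proves \eqref{eq:ind} for the next batch. The number of batches is bounded, so the induction reaches the end.

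\paragraph{Step 5: counting.}
Restore the $O(\tau N)$ unrevealed clauses, and write $W$ for the weight of the whole formula. For small $\tau$, with $\nu$-probability $1-o(1)$,
\[
\sum_{\sigma\in\Sigma}W(\sigma)\ge2^Ne^{-\varepsilon N/2}.
\]
For $\sigma\in\Sigma$, the values of all the occurrences sum to $O(1)$. If $\sigma$ violates $E$ clauses, then \eqref{eq:logw} gives
\[
\ln W(\sigma)\le M\kappa+C_2\zeta N+E(\ln\zeta+C_2)+O(1),
\]
where $C_2$ depends only on $K$ and $L$. Take $\zeta$ so small that $C_2\zeta\le\varepsilon/4$ and that the assignments with $E>\varepsilon N$ have total weight at most one. Then at least $\exp(N\ln2-M\kappa-\varepsilon N)$ assignments have $E\le\varepsilon N$. This contradicts $\nu(\mathcal A)=1$ and proves Proposition~\ref{prop:soft}.\qed

\section{From almost satisfying to satisfying assignments}\label{sec:hard}

A single violated clause is enough for the adversary, so Proposition~\ref{prop:soft} does not yet defeat him. We first show that it still applies after a small set of variables is fixed. We then enforce the clauses one at a time.

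\subsection{Fixing a small set of variables}\label{sec:red}

We use a closure operation of a kind familiar in proof complexity \cite{AHI}. Let $F$ be sparse and $R\ge2$, and let $U_0$ be a set of variables with $3R|U_0|\le\delta_{2R}N$. Start with $U=U_0$. As long as some set $S$ of at most $R$ unused clauses has fewer than $(K-1)|S|$ variables outside $U$, mark its clauses as used and add its variables to $U$.

After $n\le2|U_0|+1$ steps we have used $s\le Rn$ clauses. By (S1),
\[
(K-1)s-n/2\le|U|\le|U_0|+(K-1)s-n .
\]
So the process stops within $2|U_0|$ steps, and $|U|\le3KR|U_0|$.

Call a clause a \emph{boundary clause} if it meets $U$ without being contained in it. By the stopping rule, each boundary clause has $K-1$ distinct variables outside $U$. Two boundary clauses share no variable outside $U$, and no path of at most $R-2$ further clauses links them outside $U$.

In each boundary clause, take the first two literals outside $U$ and require them to have opposite values. This satisfies the clause and \emph{merges} two variables into one. The \emph{reduced formula} $F'$ consists of the clauses disjoint from $U$, on the variables outside $U$ after merging. We only use it when it has at least $N/2$ variables. It has three useful properties.

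First, $F'$ is sparse, with parameters depending only on $K$ and on those of $F$. Indeed, given $s$ clauses of $F'$, add the at most $Ks/2$ boundary clauses whose two merged variables both occur in them. Applying (S1) in $F$ shows that the $s$ clauses contain at least $(K-1-K/k)s$ variables of $F'$. A cycle of $F'$ lifts to a cycle of $F$ at most twice as long.

Second, merged variables are at least $R-1$ clauses apart on any simple path of $F'$. If $F$ has degrees at most $L$, where $L\ge2$, then each variable of $F'$ is the start of at most
\begin{equation}\label{eq:paths}
8\big[2^{1/(R-1)}(L-1)(K-1)\big]^\ell
\end{equation}
simple paths through $\ell$ clauses.

Third, overwhelming statements apply to $F'$. There are $e^{O(N)}$ choices for $U$ and for the set of clauses outside $F'$. Given these sets and the content of those clauses, the shape of $F'$ is determined and its bijection is uniform.

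\subsection{Proof of Theorem \ref{thm:tail}}

The idea is to compare the harm done by enforcing a clause with the harm done by a unit clause. Comparisons of this kind appear in threshold arguments for random signs \cite{Fri,Pan}, and the use of Hall's theorem goes back to Tovey \cite{Tov}.

Assume $\varepsilon<1$. We choose constants in this order: $\eta$ small, $\Lambda$ large, $\phi$ small and $\varepsilon'$ small. Put $p=\lfloor\eta N\rfloor$.

\paragraph{Admissible triples.}
Consider triples $(\pi,\cD,\cP)$, where $\cD$ is a set of deleted clauses and $\cP$ is a set of literals added as unit clauses. A triple is \emph{admissible} if:
\begin{itemize}
\item $p\le|\cD|\le|\cP|\le2p$;
\item $F-\cD$ is sparse and satisfies the pair condition;
\item \emph{Hall's condition} holds, meaning that every set $X$ of at most $\delta_4N/2$ variables contains at most $|X|$ clauses of $F-\cD+\cP$.
\end{itemize}
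Call $X$ \emph{tight} if equality holds in Hall's condition. By (S1), $X$ contains at most $4|X|/7$ clauses of $F-\cD$. So tight sets have size at most $5\eta N$. The number of clauses contained in $X$ is supermodular in $X$, so for small $\eta$ a union of tight sets is tight.

Let $T$ be the largest tight set. It contains the variables of $\cP$, and it has the following properties.
\begin{itemize}
\item[(T1)] Adding a unit clause on a variable outside $T$ preserves Hall's condition and does not shrink $T$.
\item[(T2)] A clause of $F-\cD$ not contained in $T$ has two distinct variables outside $T$, and deleting it does not change $T$.
\end{itemize}
For (T2), note that a single outside variable could be added to $T$ to give a larger tight set. Note also that a set which is tight after the deletion cannot contain the deleted clause.

For a set $\cH$ of $h$ clauses, let $\Omega$ be the set of assignments that satisfy $\cP$, satisfy all clauses of $F-\cD$ that belong to $\cH$ or are contained in $T$, and violate at most $\varepsilon'N$ clauses of $F-\cD$. The triple \emph{fails} if
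\[
|\Omega|<Y_h:=\exp(N\ln2-M\kappa-\varepsilon N/2-\tau h),\qquad\tau=\frac{\varepsilon}{2L}.
\]
Give the triple the weight $\Prob(\pi)e^{-\Lambda|\cP|}$. Let $Z(\cH)$ be the total weight of the failing admissible triples, and let $Z_h$ be its average over all $\cH$ of size $h$.

\paragraph{The start.}
We claim that $Z_0$ is superexponentially small. Choose $R$ so that the base in \eqref{eq:paths} is less than $t^{-2}$. For an admissible triple, apply Section~\ref{sec:red} to $F-\cD$ with $U_0=T$.

By Hall's theorem, the clauses contained in $U$, including the unit clauses, have distinct representative variables. So some assignment of $U$ satisfies all of them.

The reduced formula has $N-O(\eta N)$ variables and degrees at most $2L$. It is sparse and has slow growth. It satisfies the pair condition with slack $O(\eta)$: apply \eqref{eq:pair} with $q=0$ on $U$ and with equal values on merged variables. For small $\eta$, Proposition~\ref{prop:soft} applies, and this choice of $\eta$ does not depend on $\varepsilon'$. Overwhelmingly, it gives at least $Y_0$ assignments of the reduced formula with at most $\varepsilon'N$ violations. Each of them extends to an element of $\Omega$. A union bound over $\cD$ and $\cP$ proves the claim.

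\paragraph{One more clause.}
Fix $\cH$ and an admissible triple that does not fail. Call a clause $a\notin\cH$ \emph{critical} if the triple fails for $\cH\cup\{a\}$. Then $a\notin\cD$, the clause $a$ is not contained in $T$, and more than a fraction $1-e^{-\tau}\ge\tau/2$ of $\Omega$ violates it. So a triple has at most $2\varepsilon'N/\tau$ critical clauses.

The triples with $|\cP|=2p$ have total weight at most $\mathcal R=2^M4^Ne^{-2\Lambda p}$. We bound the total weight of the pairs consisting of a triple with $|\cP|<2p$ and a critical clause $a$.

Let $\Omega^-\supseteq\Omega$ be defined like $\Omega$, with $a$ deleted as well. By (T2), this does not change $T$. Call an occurrence \emph{lethal} if its variable is outside $T$ and fewer than $Y_h$ elements of $\Omega^-$ make it true. The set of lethal occurrences depends only on $F-\cD-a$, $\cP$ and $\cH$.

The sets $\Omega$ and $\Omega^-$ contain the same assignments satisfying $a$. So, by (T2), at least two occurrences in $a$ are lethal. By (T1), for every lethal literal $\ell$, both $(\pi,\cD,\cP+\ell)$ and $(\pi,\cD+a,\cP+\ell)$ are admissible and fail for $\cH$. There are two cases.

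\emph{At least $\phi N$ occurrences are lethal.} Then the triple has at least $\phi N/L$ failing extensions $(\pi,\cD,\cP+\ell)$. Each failing triple is an extension of at most $N$ triples. So the triples in this case have total weight at most $Le^\Lambda Z(\cH)/\phi$. The pairs have total weight at most
\[
\frac{2\varepsilon'N}\tau\cdot\frac{Le^\Lambda}\phi\,Z(\cH).
\]

\emph{Fewer than $\phi N$ occurrences are lethal.} Choose two slots $j\ne j'$ of $a$ that hold lethal occurrences, and let $\ell$ be the literal in slot $j$. Map the pair to the failing triple $(\pi,\cD',\cP')=(\pi,\cD+a,\cP+\ell)$, marked with $a,j,j'$. This map is injective.

Fix $\cD',\cP',a,j,j'$. Condition on $\pi$ outside the clauses of $\cD'$, and on slot $j$ of $a$. This determines whether the new triple is admissible and whether it fails. It also determines $\cP$ and the set of lethal occurrences. The occurrence in slot $j'$ is still uniform among at least $Kp-1$ possibilities, so it is lethal with probability at most $\phi N/(Kp-1)$. There are at most $K^2N$ markings. Hence these pairs have total weight at most
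\[
K^2Ne^\Lambda\frac{\phi N}{Kp-1}\,Z(\cH).
\]

Choose $\phi$, and then $\varepsilon'$, so that the two bounds add up to at most $NZ(\cH)$. Averaging over the $M-h$ choices of $a$, and over $\cH$, gives
\[
Z_{h+1}\le\Big(1+\frac N{M-h}\Big)Z_h+\mathcal R .
\]
The product of these factors is $\binom{M+N}M$. Therefore $Z_M\le2^{M+N}(Z_0+M\mathcal R)$.

\paragraph{The end.}
Suppose that $F$ is sparse, satisfies the pair condition, and has fewer than $Y_M$ solutions. By (S1), Hall's condition holds for $F$. Delete one clause. It is not contained in the resulting set $T$, since Hall's condition held before the deletion. By (T1), we may add one of its literals as a unit clause.

Doing this $p$ times gives an admissible triple. When $\cH$ is the set of all clauses, every element of its $\Omega$ solves $F$, so the triple fails. The probability of such an $F$ is thus at most
\[
e^{\Lambda p}Z_M\le2^{M+N}\big(e^{\Lambda p}Z_0+M2^M4^Ne^{-\Lambda p}\big).
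\]
Since $\Lambda$ is arbitrary and $Y_M\ge\exp(N\ln2-M\kappa-\varepsilon N)$, Theorem~\ref{thm:tail} follows.\qed

\section{Results for random AdSAT}\label{sec:res}

To verify the pair condition we use two bounds on $\Psi$. Write $\bar q=K^{-1}\sum_j|q_j|$. For any $q'\in[-1,1]^K$, the Gibbs inequality relative to $\bigotimes_jQ_{q'_j}$ gives
\begin{equation}\label{eq:dual}
\Psi(q)\le\ln\Big(1+\sum_{|S|\ge2}\hat w_S^2\prod_{j\in S}q'_j\Big)+\sum_jD(Q_{q_j}\|Q_{q'_j}).
\end{equation}
The second bound is sharp near $q=\one$. With $\mu_0=2^{-K}(1-t)^{K-1}$ the smallest positive value of $\mu$, it reads
\begin{equation}\label{eq:near}
\Psi(q)\le\psi_1(\bar q):=\kappa-\mu_0+\mu_0\Big(\frac{1+\bar q}2\Big)^K .
\end{equation}

To prove \eqref{eq:near}, take $P$ in \eqref{eq:Psi} with a finite value. Both $y$ and $y'$ avoid $-\one$ and have unbiased coordinates. So the expectation in \eqref{eq:Psi} equals $2\kappa$, by \eqref{eq:logw}. Let $f(y)$ be the probability that $y'=-\one$ given $y$ under $\bigotimes_jQ_{q_j}$. By the chain rule, the relative entropy in \eqref{eq:Psi} is at least
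\[
\kappa+D(P_y\|\mu)-\E_P\ln(1-f(y))\ge\kappa-\ln\E_\mu(1-f)\ge\kappa+\E_\mu f .
\]
Since $\sum_yf(y)=1$, we have $\E_\mu f\ge\mu_0\big(1-\prod_j\frac{1+q_j}2\big)$. The arithmetic--geometric mean inequality finishes the proof.

\subsection{Regular instances}\label{sec:reg}

When all degrees equal $L$, the pair condition follows from
\begin{equation}\label{eq:point}
\max(\Psi(q),0)\le\psi(q)\le\frac{1-c}L\sum_jI(q_j).
\end{equation}
We check this, and the condition $(L-1)(K-1)t^2<1$, in the three cases of Theorem~\ref{thm:reg}.

\paragraph{Case (a).}
Here $t=\sqrt5-2$, so $14t^2<0.79$. Take $q'_j=q_j(6+q_j^2)/7$ in \eqref{eq:dual}. Since $I''(q)=1/(1-q^2)$, we have $D(Q_{q_j}\|Q_{q'_j})\le q_j^2(1-q_j^2)/98$.

Let $u$ be the mean of the $|q'_j|$. By Maclaurin's inequality, the argument of the logarithm in \eqref{eq:dual} is at most
\[
1+0.1672u^2+0.0852u^3\le1+0.2u^2+0.056u^4\le\exp(0.2u^2+0.036u^4).
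\]
The first inequality holds because $0.0852^2<4\cdot0.0328\cdot0.056$. The exponent is convex in $u$. Hence $8\Psi(q)\le\sum_jG(q_j^2)$, where for $z\in[0,1]$
\begin{align*}
G(z)&=z\Big[\frac8{15}\Big(\frac{6+z}7\Big)^2+0.096\,z\Big(\frac{6+z}7\Big)^4+\frac4{49}(1-z)\Big]\\
&\le z\,(0.474+0.101z+0.046z^2+0.010z^3).
\end{align*}
On the other hand, $I(\sqrt z)\ge z(0.5+0.083z+0.033z^2+0.017z^3)$. The difference of these two cubics decreases on $[0,1]$ and equals $0.002$ at $z=1$. So \eqref{eq:point} holds for all $L\le8$, with $\psi(q)=0.998\sum_jI(q_j)/8$.

\paragraph{Case (b).}
Take $q'=q$ in \eqref{eq:dual}. For $|S|\ge2$ we have $\prod_{j\in S}|q_j|\le|S|^{-1}\sum_{j\in S}q_j^2$. By symmetry,
\[
\Psi(q)\le\frac{v_K}K\sum_jq_j^2\le\frac{2v_K}K\sum_jI(q_j),
\]
which gives \eqref{eq:point}. Also $v_K\ge\binom K2t^2$, so $L(K-1)t^2<1$.

\paragraph{Case (c).}
Assume $\varepsilon<1$, and put $\alpha_1=\alpha_*-1-\varepsilon$. For degrees $O(K\alpha_1)$ the stability condition is clear, since $t\sim2^{-K}$. Define
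\[
\alpha_1\psi(q)=\begin{cases}\bar q^2/K,&\bar q\le0.95,\\ \max\{\bar q^2/K,\ \alpha_1\psi_1(\bar q)\},&\bar q>0.95.\end{cases}
\]
For large $K$ we have $\alpha_1\psi_1(\bar q)<\bar q^2/K$ on $[1/2,0.96]$. So $\psi$ is a convex increasing function of $\bar q$, and hence a convex function of $q$. By \eqref{eq:near}, $\psi\ge\Psi$ when $\bar q\ge1/2$. When $\bar q\le1/2$, the bound \eqref{eq:dual} with $q'=q$ and Maclaurin's inequality give $\alpha_1\Psi\le O((3/4)^K)\bar q^2$. So $\psi\ge\Psi$ everywhere.

Put $\bar I=K^{-1}\sum_jI(q_j)$ and $\beta=K^{-3}$. Note that $\bar I\ge I(\bar q)$. We claim that for large $K$,
\begin{align}
\alpha_1\psi(q)&\le2\bar I/K&&\text{if }\bar q\le0.95,\label{eq:cold}\\
\alpha_1\psi(q)&\le\bar I-\beta(\ln2-\bar I)-\varepsilon2^{-K-1}&&\text{if }\bar I\ge K^{-2}.\label{eq:hot}
\end{align}
The first inequality is immediate, and so is the second for the branch $\bar q^2/K$.

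For the other branch, put $u=(1-\bar q)/2\le1/40$ and let $h(u)=\ln2-I(\bar q)$ be the binary entropy. We have $\ln2-\alpha_1\kappa\ge(1+\varepsilon)2^{-K}$ and $\alpha_1\mu_0=\ln2-O(K2^{-K})$. So it suffices to show that
\[
(1+\beta)h(u)-\alpha_1\mu_0\big(1-(1-u)^K\big)\le(1+o_K(1))2^{-K}.
\]
There are three ranges of $u$.
\begin{itemize}
\item For $u\le K^{-4}$, the left side is at most $(1+\beta)u[\ln(e/u)-K\ln2+O(K^{-2})]$. The maximum of this over $u$ is $(1+o_K(1))2^{-K}$.
\item For $K^{-4}\le u\le1/K$, the left side is negative, because $h(u)\le u(1+4\ln K)$ and $1-(1-u)^K\ge Ku/2$.
\item For $u\ge1/K$, it is negative because $h(1/40)<0.12$ and $(1-1/e)\ln2>0.43$.
\end{itemize}
This proves \eqref{eq:hot}. Together, \eqref{eq:cold} and \eqref{eq:hot} give \eqref{eq:point} for $L\le K\alpha_1$.

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Since $\Psi(\one)=\kappa$, the inequality \eqref{eq:point} gives $s_B>0$. The hypergraph is sparse with high probability. Theorem~\ref{thm:tail} and a union bound over the $2^{LN}$ signs give $\min_\J s(\J)\ge s_B-o(1)$.

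Now let $L$ be even, and fix balanced signs. Every assignment makes exactly half of the occurrences true. By \eqref{eq:logw}, the indicator that $\sigma$ is a solution equals $e^{-M\kappa}\prod_aw(\sigma_a)$. The values in the slots are independent fair signs, conditioned on an event of probability at least $1/(KM+1)$. Hence $\E\mathcal N\le(KM+1)e^{Ns_B}$, and Markov's inequality gives the matching upper bound.
\end{proof}

Table~\ref{tab} shows the outcome for 3-SAT. The first four values are those predicted in Table~1 of \cite{CZ}. In particular, unsatisfiable negations at $L\le8$, as found in \cite{CZ,BNS}, are an effect of finite size.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|}\hline
$L$&$s_B$&status as $N\to\infty$\\\hline
2&$0.5710$&$\min_\J s(\J)\to s_B$\\
4&$0.4488$&$\min_\J s(\J)\to s_B$\\
6&$0.3266$&$\min_\J s(\J)\to s_B$\\
8&$0.2044$&$\min_\J s(\J)\to s_B$\\
10&$0.0823$&not decided here\\
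$\ge12$&negative&balanced negations are unsatisfiable, by the first moment\\\hline
\end{tabular}
\caption{Adversarial 3-SAT on random regular instances of even degree.}\label{tab}
\end{table}

\subsection{Instances with Poisson degrees}

We now prove Theorem~\ref{thm:poi}. By monotonicity, for the first statement we may take $\alpha=\alpha_1$. We keep $\psi$ and $\beta$ from case (c).

\paragraph{Removing the large degrees.}
Put $\varrho=\exp(-2^{K/2})$. With high probability, the variables whose degree lies outside $(1\pm\beta/2)K\alpha$ number at most $\varrho N$, and their degrees sum to at most $\varrho N$.

Let $U_0$ be the set of variables of degree above $2K\alpha$. Since $\delta_4=e^{-O(K)}$, Section~\ref{sec:red} applies with $R=2$. By (S1) and Hall's theorem, the clauses contained in $U$ can be satisfied, whatever the signs. So it suffices to satisfy the reduced formula $F'$.

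This formula is sparse and has degrees at most $4K\alpha$. The reduction affects at most $\varrho'N$ variables and clauses, where $\varrho'=e^{O(K)}\varrho$. If $F'$ satisfies the pair condition, then Theorem~\ref{thm:tail} and a union bound over the signs finish the proof.

\paragraph{The pair condition.}
With high probability the following expansion property holds.
\begin{itemize}
\item[(E)] For every set $X$ of at most $0.51N$ variables, at most $\alpha|X|/K$ clauses have at least $0.9K$ of their slots in $X$.
\end{itemize}
Indeed, put $u=|X|/N$. A clause has this property with probability at most $(1.39u^{0.9})^K\le4u^2(0.76)^K$. So (E) fails for $X$ with probability at most
\[
\big(4eK(0.76)^Ku\big)^{\alpha|X|/K}\le(u/e)^{2|X|}.
\]
There are at most $(e/u)^{|X|}$ sets of each size, and the union bound is $o(1)$. Undoing the merging, we see that (E) holds in $F'$ for sets containing at most half of its variables, with the bound $2\alpha|X|/K$.

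Take a vector $q$ on the variables of $F'$, and let $X=\{i:|q_i|\ge1/2\}$. On $X$ we have $I(q_i)>1/8$. Off $X$ we have $\ln2-I(q_i)>1/2$.

Suppose first that $X$ contains at most half of the variables. A clause with $\bar q>0.95$ has at least $0.9K$ slots in $X$. By (E) there are at most $2\alpha|X|/K$ such clauses, and each has $\alpha\psi\le\ln2$. For the other clauses, use \eqref{eq:cold} and the degree bound. Altogether $\sum_a\psi(q_{\partial a})\le(24/K)\sum_iI(q_i)$.

Suppose instead that $X^c$ contains at most half of the variables. Put $\mathcal G=\sum_i(\ln2-I(q_i))$, and write $\bar I_a$ for the value of $\bar I$ at clause $a$. A clause with $\bar I_a<K^{-2}$ lies inside $X^c$. By (E) there are at most $4\alpha\mathcal G/K$ such clauses. By \eqref{eq:cold}, each of them satisfies \eqref{eq:hot} up to an additive error $\beta$. The concentration of the degrees gives
\[
\sum_a(\ln2-\bar I_a)\ge\alpha(1-\beta/2)(\mathcal G-O(\varrho'N)).
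\]
Summing \eqref{eq:hot} over the clauses and dividing by $\alpha$, we obtain
\begin{align*}
\sum_a\psi(q_{\partial a})&\le N\ln2-\Big[(1+\beta)\Big(1-\frac\beta2\Big)-\frac{4\beta}K\Big]\mathcal G-\varepsilon2^{-K-1}N+O(\varrho'N)\\
&\le\sum_iI(q_i)-\varepsilon2^{-K-2}N .
\end{align*}
In both cases the pair condition holds with $c=\varepsilon2^{-K-2}$. This proves the first statement.

\paragraph{The balanced adversary.}
Let $\alpha\ge\alpha_*+\varepsilon$. Condition on the degrees, and choose balanced signs independently of $\pi$. The sum $S(\sigma)$ of the values of all occurrences is a signed sum of the $\sigma_i$ over the variables of odd degree. So the slots have bias $u=S(\sigma)/(KM)$, with $|u|\le1/(K\alpha)$.

Compare the slots with independent signs of bias $u$, as in the regular case. Since $w$ has no linear terms,
\[
\E\prod_aw(\sigma_a)\le(KM+1)\big(1+O(tK^2u^2)\big)^M\le e^{O(4^{-K})N+o(N)}.
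\]
By \eqref{eq:logw}, the indicator that $\sigma$ is a solution equals $e^{-M\kappa+\lambda S(\sigma)}\prod_aw(\sigma_a)$. Also $\sum_\sigma e^{\lambda S(\sigma)}\le(2\cosh\lambda)^N$, and $\lambda=O(2^{-K})$. Therefore
\[
\E\mathcal N\le\exp\big(N(s_B+O(4^{-K}))+o(N)\big).
\]
Since $s_B\le-\varepsilon\kappa$, this tends to zero when $K$ is large. Theorem~\ref{thm:poi} follows.\qed

\section{Discussion and conclusions}\label{sec:concl}

On regular instances of even degree, in the range of Theorem~\ref{thm:reg}, full knowledge of the hypergraph gains the adversary nothing at the exponential scale. No correlation among the negations, however long its range, lowers the entropy below that of blind balancing. The reason is the one proposed in \cite{CZ}: among sparse formulas, a deficit of entropy is superexponentially rare, while the adversary has only exponentially many choices. Our proof gives no useful rate, so it does not locate the size at which the simulations should cross over.

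Several of the predictions of \cite{CZ} remain unproved here. For odd degree we have only a lower bound on the entropy. For 3-SAT we do not decide $L=9,10,11$, nor the Poisson threshold near $3.39$. At $L=10$ the stability condition narrowly fails, since $18t^2\approx1.003$.

For large $K$ we do not prove that a limiting adversarial threshold exists, and a window of width $1+o_K(1)$ remains. Its lower end is set by pairs of solutions that differ in about $2^{-K}N$ variables, which is the familiar limit of the second moment method for these weights \cite{AP}. Narrowing the window will presumably require a version of Theorem~\ref{thm:tail} that counts clusters in place of solutions.

\end{document}
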